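# How much Gaussian noise can homology inference tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Points are drawn from a $d$-dimensional submanifold $M\subset\mathbb R^D$ of reach $\tau$, with density at least $1/(N\tau^d)$, and every coordinate is corrupted by Gaussian noise of variance $\sigma^2$. For fixed $d$, we show that the number of observations needed to recover the Betti numbers of $M$ is

$$(DN)^{\Theta(1)}\exp\Big(\Theta\Big(\frac{\sigma^2\log^2N}{\tau^2}\Big)\Big),$$

and we give a spectral algorithm whose running time obeys the same bound. The upper bound holds for all $D$ and $\sigma$. The lower bound holds for $D\gtrsim\log N$ and $N^{-1}\le\sigma/\tau\le N^{1/(4d+8)}$. In particular, homology can be learned in polynomial time, in every ambient dimension, up to noise of order $\tau/\sqrt{\log N}$, and this order is optimal. Earlier polynomial guarantees required $\sigma/\tau$ to be below an inverse power of $D$ or of $N$.

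## 1 Introduction

Recovering the homology of a manifold from samples is a basic problem of unsupervised learning. Niyogi, Smale and Weinberger [1] showed that $O(N\log N)$ noiseless samples suffice, where $N$ is roughly the inverse of the least mass of a ball of radius $\tau$ centred on the manifold. In [2] they allowed Gaussian noise with $\sigma\sqrt D\lesssim\tau$, so that observations stay within the reach. Balakrishnan et al. [3] obtained minimax rates under the same restriction, and treated larger noise by deconvolution in fixed ambient dimension. Fefferman, Ivanov, Lassas and Narayanan [4] used principal components to remove $D$ from the noise condition, but they need $\sigma/\tau$ to be below an inverse power of $N$. Their later work [5] allows large noise under an additional exposedness hypothesis on $M$.

In high dimension, a noise vector can be much longer than the manifold is wide. Persistence diagrams of the raw data then become unreliable [6, 7]. Damrich, Berens and Kobak [6] found experimentally that computing persistent homology after a spectral embedding helps considerably. Guarantees based on the concentration of individual distances or inner products [8, 9] go only part of the way, because in our model these quantities fluctuate by $\sigma^2\sqrt D$.

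These works leave open how much noise can be tolerated with polynomially many samples, what the cost is beyond that level, and whether the optimum can be reached efficiently. This paper answers the three questions, up to constants in the exponent that depend on $d$.

Section 2 states the model. Section 3 builds, near a given point, a finite-dimensional spectral embedding of the unobserved clean data, and uses it to locate pieces of the support. Section 4 turns this local step into a Hausdorff approximation of the whole support by revealing one ambient coordinate at a time. Section 5 deduces the upper bound for homology (Theorem 11) and proves the matching lower bound (Theorem 12).

The closest techniques come from work on finite Gaussian mixtures [10–13]. We use the iterated tensor projections of Liu and Li [11], developed further by Diakonikolas and Kane [12], and the random reweighting of Barak, Kelner and Steurer [14]. Here the support is a continuum, its diameter is unrestricted, and the required resolution may be finer than $\sigma$.

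## 2 Background and assumptions

### 2.1 Manifolds, homology and the noise model

Balls are closed, and $d_H$ is the Hausdorff distance. Homology has coefficients in a fixed finite field, and $\beta_q(M)=\dim H_q(M)$. The letters $c,C$ denote positive constants that depend only on $d$. Running time counts real arithmetic operations and standard Gaussian draws, and a symmetric eigendecomposition is charged cubic cost.

**Definition 1 (Reach [22]).** The reach of a closed set $M$ is the supremum of the $t$ such that every point at distance less than $t$ from $M$ has a unique nearest point in $M$.

**Definition 2 (Rips complex).** For a finite set $Z$, the simplices of $\mathrm{Rips}_t(Z)$ are the subsets of $Z$ of diameter at most $t$.

To see the difficulty, consider testing whether a point $z$ is near $M$ by averaging a bump function of $|X-z|^2$. An observation reveals $|X-z|^2$ only up to an error $\sigma^2\sqrt D$, and there are exponentially many points $z$ to test. Principal components reduce $D$ only to a power of $N$, which removes neither obstacle.

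### 2.2 Assumptions

Throughout, $N\ge3$, and the parameters in the assumptions are known.

**Assumption 1 (Noise).** We observe independent copies of $Y=X+\sigma G$, where $X\sim\mu$ and $G\sim\mathcal N(0,I_D)$ are independent and $\sigma>0$.

**Assumption 2 (Reach).** The support of $\mu$ is a smooth compact submanifold $M\subset\mathbb R^D$ without boundary, of dimension $d\ge1$ and reach at least $\tau$. It need not be connected.

**Assumption 3 (Density).** The density of $\mu$ with respect to the volume measure of $M$ is at least $1/(N\tau^d)$.

As in [3], the density is bounded only from below. Let $n^*$ be the least $n$ for which some estimator, given $n$ observations, returns $\beta_0(M),\dots,\beta_d(M)$ with probability at least $9/10$ whenever Assumptions 1–3 hold.

Sections 3 and 4 use only Assumption 1 and the following weaker condition, in which $d=0$ is allowed.

**Assumption 4 (Mass at scale $\varepsilon$).** The support $S$ of $\mu$ is compact, and $\mu(B(x,t))\ge(t/\varepsilon)^d/N$ for all $x\in S$ and $0<t\le\varepsilon$.

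### 2.3 First consequences

**Corollary 1 (Mass).** Assumptions 2 and 3 imply Assumption 4 with $\varepsilon=\tau/10$ and with $CN$ in place of $N$.

This follows from the bound $\mathrm{vol}(M\cap B(x,t))\ge ct^d$ for $x\in M$ and $t\le\tau/10$ [1, Lemma 5.3].

**Corollary 2 (Packing and projection).** Let Assumption 4 hold with $\varepsilon=1$, and let $0<\delta\le2$. A subset of $S$ whose points are more than $\delta$ apart has at most $N(2/\delta)^d$ elements. Hence every subset of $S$ contains a $\delta$-net of at most that size. Moreover, every coordinate projection of $\mu$ satisfies Assumption 4.

*Proof.* The balls of radius $\delta/2$ around separated points are disjoint. Projections are $1$-Lipschitz. ∎

The next fact is known as Gaussian cloning [15].

**Corollary 3 (Views).** For any $m\ge1$, one observation can be turned into vectors $V_0,V_1,\dots,V_m$ that are independent given $X$, with $V_0\sim\mathcal N(X,2\sigma^2I)$ and $V_i\sim\mathcal N(X,2m\sigma^2I)$ for $i\ge1$.

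*Proof.* Draw independent $W_1,\dots,W_k\sim\mathcal N(0,k\sigma^2I)$, with average $\bar W$. Given $X$, the vectors $Y+W_i-\bar W$ are jointly Gaussian with mean $X$ and cross-covariances $k\sigma^2\delta_{ij}I$. Apply this with $k=2$, and then apply it to the second vector with $k=m$. ∎

### 2.4 Outline of the algorithm

```
   cover of the support in coordinates 1, ..., i-1  <------------+
                        |                                        |
   append candidate values of coordinate i (a coarser cover)     |
                        |                                        |
   select the observations near each candidate      (Sec. 3.1)   |
                        |                                        |
   learn a spectral embedding of their clean parts  (Sec. 3.2)   |
                        |                                        |
   compute randomly weighted means             (Secs. 3.3, 3.4)  |
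                        |                                        |
   keep the means with small variance, and prune  ---------------+
                        |  (after coordinate D)
   persistent homology of two Rips complexes        (Sec. 5.1)
```

## 3 Properties of the local spectral embedding

In this section Assumptions 1 and 4 hold with $\varepsilon=1$. We are given a list $Z$ of at most $K$ points such that every point of $S$ is within distance $2$ of $Z$, and we fix $z\in Z$.

Put $\gamma=10^{-5}$, and let $\ell$ be the least positive integer with

$$4\cdot10^5\,N(16\ell)^d\le e^{3\gamma\ell}.\tag{1}$$

Then $\ell\le C\log N$. Two parameters $L\ge1$ and $\eta\in(0,1)$ will be fixed in Section 4. In terms of them, set

$$R=8+8\sigma\sqrt L,\qquad b=\lceil7R\rceil,\qquad J=b(\ell+1),$$

$$r=\lceil N(2J/\eta)^d\rceil,\qquad n_0=\lceil2r^3(D+1)^216^J\eta^{-5}\rceil.\tag{2}$$

We assume for now that

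$$4J+1\le L,\qquad 2K\le e^L.\tag{3}$$

Every observation is split by Corollary 3 with $m=4J+1$.

### 3.1 Selecting nearby observations

Let $\hat c$ be a point of $Z$ nearest to $V_0$, and put $\rho=2+4\sigma\sqrt L$. Call the observation *misassigned* if $|\hat c-X|>\rho$.

**Lemma 4.** Given $X=x\in S$, the probability of misassignment is at most $Ke^{-L}$.

*Proof.* Take $c\in Z$ with $|x-c|\le2$, and any $c'\in Z$ with $|x-c'|>\rho$. If $|V_0-c'|\le|V_0-c|$, then

$$2\langle V_0-x,c'-c\rangle\ge|x-c'|^2-|x-c|^2\ge(\rho-2)|c'-c|.$$

This requires an $\mathcal N(0,2\sigma^2)$ variable to be at least $2\sigma\sqrt L$, which has probability at most $e^{-L}$. Sum over $c'$. ∎

*Select* the observation if $|\hat c-z|\le\rho+3$. Lift points and views to $\mathbb R^{D+1}$ by

$$\tilde x=(1,x-z)/R,\qquad\tilde V_i=(1,V_i-z)/R.$$

Since $R=2\rho+4$, a selected observation that is not misassigned has $|\tilde X|\le1$. For the analysis we use

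$$\chi=\mathbf 1\{\text{selected}\}\,\mathbf 1\{|\tilde X|\le1\},\qquad\nu(A)=\mathbb E[\chi\,\mathbf 1\{X\in A\}].$$

The algorithm uses $\mathbf 1\{\text{selected}\}$ in place of $\chi$. The two computations agree unless some observation is misassigned, and Section 4 accounts for that event.

The measure $\nu$ has mass at most $1$ and is supported in $S\cap\{|\tilde x|\le1\}$. By Lemma 4 and (3),

$$\nu\ge\mu/2\quad\text{on }B(z,3).\tag{4}$$

Given $X=x$ and $\chi=1$, the views $\tilde V_1,\dots,\tilde V_{4J+1}$ are independent. Since $2(4J+1)\sigma^2\le R^2$, they satisfy

$$\mathbb E\tilde V_i=\tilde x,\qquad\mathbb E\tilde V_i\tilde V_i^\top\preceq2I.\tag{5}$$

### 3.2 The embedding and its truncation error

We approximate the feature map $\tilde x^{\otimes j}$ by at most $r$ spectral coordinates. Truncating a spectral embedding at a dimension set by the intrinsic geometry and the allowed kernel error is a familiar step for heat kernels [17, 18]. To compute the truncation from noisy data, we proceed one degree at a time, as in [11, 12].

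Let $A_0=1$. We construct matrices $Q_j$ with at most $r$ orthonormal rows, and set

$$A_j=Q_j(A_{j-1}\otimes I_{D+1}),\qquad\psi_j(x)=A_j\tilde x^{\otimes j}.$$

Each $A_j$ has orthonormal rows, so the truncation error

$$e_j(x)=|\tilde x|^{2j}-|\psi_j(x)|^2$$

is nonnegative. The matrix $A_j$ is never written down. The recursion applies it to a product $v_1\otimes\dots\otimes v_j$ in $O(jr^2D)$ operations.

Given $A_{j-1}$, take $n_0$ fresh observations. For each, form

$$U=(A_{j-1}\otimes I)(\tilde V_1\otimes\dots\otimes\tilde V_j),$$

and form $U'$ in the same way from $j$ other views. Let $\hat\Sigma_j$ be the average of $\chi(UU'^\top+U'U^\top)/2$. The rows of $Q_j$ are orthonormal eigenvectors for the $r$ largest eigenvalues of $\hat\Sigma_j$. If $\hat\Sigma_j$ has at most $r$ rows, take $Q_j=I$.

**Lemma 5.** With probability at least $1-J\eta$,

$$\int e_j\,d\nu\le2J\eta^2\qquad\text{for all }0\le j\le J.\tag{6}$$

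*Proof.* Condition on $A_{j-1}$, and put $\phi(x)=(A_{j-1}\otimes I)\tilde x^{\otimes j}$. Then $\mathbb E\hat\Sigma_j=\Sigma_j:=\int\phi\phi^\top d\nu$.

By (5), the conditional second moment matrix of $U$ is at most $2^jI$, in dimension at most $r(D+1)$. Therefore

$$\mathbb E\|\hat\Sigma_j-\Sigma_j\|_F^2\le r^2(D+1)^24^J/n_0\le\eta^5/(2r).$$

With probability at least $1-\eta$ we thus have $\|\hat\Sigma_j-\Sigma_j\|_F\le\eta^2/\sqrt{2r}$. We claim that on this event

$$\int(|\phi|^2-|\psi_j|^2)\,d\nu\le2\eta^2.$$

This is trivial if $Q_j=I$. Otherwise, take an $(\eta/J)$-net of $S\cap\{|\tilde x|\le1\}$ with at most $r$ points. Let $\Pi$ be an orthogonal projection of rank $r$ whose range contains their images under $\phi$. The map $\phi$ is $J$-Lipschitz on $\{|\tilde x|\le1\}$, so $\operatorname{tr}\Sigma_j(I-\Pi)\le\eta^2$. The projection $\hat\Pi=Q_j^\top Q_j$ maximizes the trace against $\hat\Sigma_j$ among projections of rank $r$. Hence

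$$\operatorname{tr}\Sigma_j(I-\hat\Pi)\le\eta^2+\|\hat\Sigma_j-\Sigma_j\|_F\,\|\Pi-\hat\Pi\|_F\le2\eta^2,$$

which is the claim. Finally, $e_0=0$ and $e_j=|\tilde x|^2e_{j-1}+|\phi|^2-|\psi_j|^2$. Induction and a union bound give (6). ∎

### 3.3 Weights that concentrate near a point

Write $u(x)=|\tilde x|^2$, which lies in $[R^{-2},1]$ on the support of $\nu$. Write also $\hat x=\tilde x/|\tilde x|$. Lemma A.1 gives a polynomial $p$ of degree less than $b$, whose coefficients have absolute sum at most $9^b$, such that

$$|u\,p(u)-1|\le\gamma\quad\text{on }[R^{-2},1].$$

Draw independent $g_1,\dots,g_\ell\sim\mathcal N(0,I_{D+1})$, and define

$$w(x)=R^{-2}p(u)^{\ell+1}\prod_{i=1}^\ell\langle g_i,\tilde x\rangle^2=\frac{(u\,p(u))^{\ell+1}}{1+|x-z|^2}\prod_{i=1}^\ell\langle g_i,\hat x\rangle^2.\tag{7}$$

Products of squared random linear forms were used in [14] to isolate a direction on a sphere. The factor $p(u)^{\ell+1}$ implements a central projection onto the sphere. Its degree is only of order $R\ell$, and this determines the exponent in our final bound.

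The weight $w$ is nonnegative on the support of $\nu$. Its first moments are

$$F_0=\int w\,d\nu,\qquad F_1=\int(x-z)\,w\,d\nu,\qquad F_2=\int|x-z|^2w\,d\nu.$$

**Lemma 6.** Let $x_*\in S$ satisfy $|x_*-z|\le2$. With probability at least $100^{-\ell}$ over $g_1,\dots,g_\ell$,

$$F_0\ge1\qquad\text{and}\qquad\int|x-x_*|^2w\,d\nu\le F_0/100.\tag{8}$$

*Proof.* Let $\xi_i=\langle g_i,\hat x_*\rangle$. With probability at least $50^{-\ell}$, all $\xi_i\ge2$. Condition on such values, and put $\Xi=\prod_i\xi_i^2\ge4^\ell$. If $\theta$ is the angle between $\hat x$ and $\hat x_*$, the variables $\langle g_i,\hat x\rangle$ are now independent with laws $\mathcal N(\xi_i\cos\theta,\sin^2\theta)$.

*Far points.* Let $t=|x-x_*|>1/20$. For all vectors $a,a'$,

$$(1+|a|^2)(1+|a'|^2)-(1+\langle a,a'\rangle)^2\ge|a-a'|^2.$$

Taking $a=x_*-z$ and $a'=x-z$ gives

$$\sin^2\theta\ge\frac{t^2}{5(1+(2+t)^2)}\ge8\gamma.$$

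Consequently

$$\mathbb E\prod_i\langle g_i,\hat x\rangle^2\le\Xi\,(1-\tfrac34\sin^2\theta)^\ell\le\Xi e^{-6\gamma\ell}.$$

Also $|x-x_*|^2\le5(1+|x-z|^2)$. By Markov's inequality, with conditional probability at least $3/4$,

$$\int_{|x-x_*|>1/20}|x-x_*|^2w\,d\nu\le20(1+\gamma)^{\ell+1}\,\Xi e^{-6\gamma\ell}.\tag{9}$$

*Near points.* Let $t_0=1/(16\ell)$ and $B_*=B(x_*,t_0)$. By (4), $\nu(B_*)\ge t_0^d/(2N)$. Radial projection onto the unit sphere is $1$-Lipschitz outside the open unit ball, so $|\hat x-\hat x_*|\le t_0$ on $B_*$. Put

$$\Delta(x)=\sum_i\big|\langle g_i,\hat x\rangle/\xi_i-1\big|.$$

On $B_*$ we have $\mathbb E\Delta(x)\le\ell(t_0^2/2+t_0/2)\le1/16$. With conditional probability at least $3/4$, the $\nu$-average of $\Delta$ over $B_*$ is therefore at most $1/4$. We always have $\prod_i\langle g_i,\hat x\rangle^2\ge\Xi(1-2\Delta(x))$, and $1+|x-z|^2\le10$ on $B_*$. Hence

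$$F_0\ge\frac{(1-\gamma)^{\ell+1}\,\Xi}{40N(16\ell)^d}.\tag{10}$$

*Conclusion.* Both (9) and (10) hold with conditional probability at least $1/2$. By (1), the right side of (10) is at least $1$. Since $(1+\gamma)/(1-\gamma)\le e^{3\gamma}$, the left side of (9) is at most

$$1000\,N(16\ell)^de^{-3\gamma\ell}F_0\le F_0/400.$$

Points with $|x-x_*|\le1/20$ contribute at most another $F_0/400$. ∎

### 3.4 Estimating the weighted moments

Let $\Gamma=g_1\otimes\dots\otimes g_\ell$ and $f(x)=\langle\Gamma,\tilde x^{\otimes\ell}\rangle$. Define

$$I_j=\int u^jf^2\,\tilde x\,d\nu\in\mathbb R^{D+1},\qquad0\le j\le J.$$

The polynomial $p^{\ell+1}$ has degree less than $J$, and its coefficients have absolute sum at most $9^J$. We have $(1,x-z)=R\tilde x$ and $|x-z|^2=R^2u-1$. By (7), each of $F_0,F_1,F_2$ is therefore an explicit linear function of $I_0,\dots,I_J$. An error of norm at most $\zeta$ in every $I_j$ changes each of them by at most $2R\,9^J\zeta$.

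Take $n_0$ fresh observations. Write $\Psi_j$ for $A_j$ applied to a tensor product of $j$ lifted views. Let $\hat I_j$ be the average of

$$\chi\,\langle\Psi_j,\Psi_j'\rangle\,\langle A_\ell\Gamma,\Psi_\ell''\rangle\,\langle A_\ell\Gamma,\Psi_\ell'''\rangle\,\tilde V,\tag{11}$$

where $\Psi_j,\Psi_j',\Psi_\ell'',\Psi_\ell''',\tilde V$ use disjoint sets of views of one observation. At most $4J+1$ views are needed. Substituting $\hat I_j$ for $I_j$ defines $\hat F_0,\hat F_1,\hat F_2$.

**Lemma 7.** Suppose (6) holds. With probability at least $1-20^J\eta$ over the $g_i$ and the fresh observations,

$$|\hat F_k-F_k|\le\alpha:=10^{-4}\qquad\text{for }k=0,1,2.\tag{12}$$

*Proof.* Put $\bar f(x)=\langle A_\ell\Gamma,\psi_\ell(x)\rangle$. By independence of the views,

$$\mathbb E[\hat I_j\mid\Gamma]=\int|\psi_j|^2\bar f^2\,\tilde x\,d\nu.$$

Since $\mathbb E\Gamma\Gamma^\top=I$, on the support of $\nu$ we have $\mathbb Ef^2\le1$, $\mathbb E\bar f^2\le1$ and $\mathbb E(f-\bar f)^2=e_\ell$. By Cauchy–Schwarz and (6),

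$$\mathbb E\big|\mathbb E[\hat I_j\mid\Gamma]-I_j\big|\le\int(e_j+2\sqrt{e_\ell})\,d\nu\le5J\eta.$$

Given $\Gamma$, (5) bounds the mean squared norm of (11) by $r4^j\cdot4^\ell|A_\ell\Gamma|^4\cdot2(D+1)$. As $\mathbb E|A_\ell\Gamma|^2\le r$,

$$\mathbb E\big|\hat I_j-\mathbb E[\hat I_j\mid\Gamma]\big|\le r\sqrt{2r(D+1)16^J/n_0}\le\eta.$$

Thus $\mathbb E\max_j|\hat I_j-I_j|\le12J^2\eta$. By Markov's inequality, (12) fails with probability at most $24\cdot10^4RJ^29^J\eta$. This is at most $20^J\eta$, because $R\le J$ and $J\ge112$. ∎

## 4 Finite-sample error of the support estimate

Section 3 requires a coarse cover $Z$. We obtain one by induction on the coordinates, extending and pruning a list in the manner of [16]. Each extension makes the cover coarser, and the local step restores its accuracy, so errors do not accumulate.

We keep $\varepsilon=1$, and set

$$n_1=\lceil2^{d+1}N\log(100\cdot4^dDN)\rceil,\qquad K=\lceil6^dNn_1(2\sigma+5)\rceil,$$

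$$H=\lceil100^\ell\log(100\cdot12^dDN)\rceil,\qquad\eta=(100\cdot20^JDKH)^{-1},$$

$$\Lambda=\log(DN)+\sigma^2\log^2N,\qquad L=C_1\Lambda.$$

The algorithm will use at most $n=D\big(n_1+K(J+H)n_0\big)$ observations.

We now choose $C_1\ge1$. In this paragraph, $C$ does not depend on $C_1$. We have $\log K+\log H\le C\Lambda$. Since $\sigma\log N\le\sqrt\Lambda$,

$$J\le C(1+\sigma\sqrt L)\log N\le C\sqrt{C_1}\,\Lambda.$$

By (2), each of $\log(1/\eta)$, $\log r$, $\log n_0$ and $\log n$ is then at most $C\sqrt{C_1}\Lambda$. As $L=C_1\Lambda$, a large enough $C_1=C_1(d)$ gives

$$4J+1\le L,\qquad100\,nK\le e^L.\tag{13}$$

In particular, (3) holds.

**Algorithm 1.** Let $Z_0$ consist of the single point of $\mathbb R^0$. For $i=1,\dots,D$, do the following, using the first $i$ coordinates of fresh observations.

1. Take $n_1$ observations. Let $\Omega$ be the set of integers within distance $\sigma+2$ of the $i$-th coordinate of one of them. Put $Z=Z_{i-1}\times\Omega$.
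2. For each $z\in Z$, build the embedding of Section 3.2. Then run $H$ independent trials. In each trial, draw $g_1,\dots,g_\ell$ and compute $\hat F_0,\hat F_1,\hat F_2$.
3. In each trial with $\hat F_0\ge1/2$, put $a=\hat F_1/\hat F_0$. Accept the point $z+a$ if $|a|\le3$ and $\hat F_2/\hat F_0-|a|^2\le1/50$.
4. Let $Z_i$ be a maximal set of accepted points that are more than $2/3$ apart. Abort if $Z_i$ is empty or $|Z_i|>6^dN$.

Return $Z_D$.

Let $S_i$ be the projection of $S$ to the first $i$ coordinates. By Corollary 2, the results of Section 3 apply to $S_i$, with the same parameters.

**Lemma 8 (Refinement).** Suppose that at stage $i$ every point of $S_i$ is within distance $2$ of $Z$. Then, with probability at least $1-4/(100D)$, we have $d_H(Z_i,S_i)\le1$ and $|Z_i|\le6^dN$.

*Proof.* We have $|Z|\le K$ by construction. Fix a $(1/6)$-net of $S_i$ with at most $12^dN$ points. For each net point $x_*$, fix $z\in Z$ within distance $2$ of it. In the computation that uses $\chi$, each of the following events has probability at most $1/(100D)$:

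- some observation is misassigned, by Lemma 4 and (13);
- (6) fails for some $z$, by Lemma 5;
- (6) holds for all $z$ but (12) fails in some trial, by Lemma 7;
- for some net point $x_*$, no trial at its $z$ satisfies (8), by Lemma 6.

Assume none of them occurs. The algorithm then agrees with the computation that uses $\chi$. For a given trial, write

$$q(v)=\int|x-z-v|^2w\,d\nu=F_2-2\langle v,F_1\rangle+|v|^2F_0,$$

and define $\hat q$ in the same way from the $\hat F_k$. Then $|q(v)-\hat q(v)|\le\alpha(1+|v|)^2$. When $\hat F_0>0$, the vector $a$ minimizes $\hat q$, and the last test in step 3 reads $\hat q(a)\le\hat F_0/50$.

*Accepted points are near $S_i$.* The measure $w\nu$ is nonnegative and supported in $S_i$. For an accepted point,

$$\operatorname{dist}(z+a,S_i)^2\le\frac{q(a)}{F_0}\le\frac{\hat F_0/50+16\alpha}{\hat F_0-\alpha}\le\frac1{36}.$$

*Every net point is near an accepted point.* Consider a trial satisfying (8), and let $a_*=x_*-z$. Then $\hat F_0\ge1-\alpha$. Cauchy–Schwarz gives $|F_1-F_0a_*|\le F_0/10$, so

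$$|\hat F_1-\hat F_0a_*|\le F_0/10+3\alpha\le\hat F_0/6.$$

Thus $|a-a_*|\le1/6$ and $|a|\le3$. Moreover,

$$\hat q(a)\le\hat q(a_*)\le F_0/100+9\alpha\le\hat F_0/50,$$

so $z+a$ is accepted.

Every point of $S_i$ is therefore within $1/3$ of an accepted point, and within $1$ of $Z_i$. Moving each point of $Z_i$ to a nearest point of $S_i$ gives points more than $1/3$ apart. Corollary 2 yields $|Z_i|\le6^dN$. ∎

**Theorem 9 (Support recovery).** Under Assumptions 1 and 4, Algorithm 1, applied to $Y/\varepsilon$ and scaled back, returns with probability at least $9/10$ a set $\hat Z$ with

$$|\hat Z|\le6^dN,\qquad d_H(\hat Z,S)\le\varepsilon.$$

The number of observations and the running time are at most

$$(DN)^C\exp\big(C\sigma^2\log^2N/\varepsilon^2\big).$$

*Proof.* We may take $\varepsilon=1$. Suppose $d_H(Z_{i-1},S_{i-1})\le1$, which is true for $i=1$.

Cover $S$ by at most $4^dN$ balls of radius $1/2$ centred in $S$. For each ball, an observation has $X$ in that ball and $|G_i|\le1$ with probability at least $2^{-d-1}/N$. Except with probability $1/(100D)$, every ball has such an observation among the $n_1$ of step 1. In that case, for every $x\in S$, the set $\Omega$ contains an integer nearest to $x_i$. Every point of $S_i$ is then within $\sqrt{1+1/4}<2$ of $Z$, and Lemma 8 applies.

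Summing over the $D$ stages, the failure probability is at most $5/100$. The running time is polynomial in $n,r,J,D$, each of which is at most $e^{C\Lambda}$. ∎

### 4.1 Related results for Gaussian mixtures

When $d=0$, Assumption 4 describes a finite mixture with weights at least $1/N$.

**Corollary 10.** Consider a mixture of Gaussians in $\mathbb R^D$ with common covariance $\sigma^2I$, weights at least $1/N$, and means at least $\Delta$ apart. With probability at least $9/10$, one can find the number of components, and every mean to within $\Delta/5$, in time $(DN)^C\exp(C\sigma^2\log^2N/\Delta^2)$.

*Proof.* Apply Theorem 9 with $\varepsilon=\Delta/5$. Two output points lie near the same mean exactly when they are at most $2\Delta/5$ apart. ∎

Regev and Vijayaraghavan [10] identified $\Delta\asymp\sigma\sqrt{\log N}$ as the threshold for polynomial sample complexity. Liu and Li [11] obtained polynomial time at separation $\sigma(\log N)^{1/2+\delta}$ for any fixed $\delta>0$. Diakonikolas and Kane [12] reached the order $\sigma\sqrt{\log N}$ when the largest distance between means is bounded in terms of the smallest. Qiao et al. [13] treated low dimensions by Fourier methods. Corollary 10 gives polynomial time at every fixed multiple of $\sigma\sqrt{\log N}$, with no restriction on the dimension or the diameter.

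## 5 The sample complexity of homology inference

### 5.1 Upper bound

**Theorem 11.** Under Assumptions 1–3, the Betti numbers of $M$ can be computed with probability at least $9/10$. The number of observations and the running time are at most

$$(DN)^C\exp\big(C\sigma^2\log^2N/\tau^2\big).$$

*Proof.* Let $\varepsilon=\tau/10$. Corollary 1 and Theorem 9 give a set $\hat Z$ of at most $CN$ points with $d_H(\hat Z,M)\le\varepsilon$. By Lemma A.2,

$$\beta_q(M)=\operatorname{rank}\big(H_q(\mathrm{Rips}_{2\varepsilon}(\hat Z))\to H_q(\mathrm{Rips}_{8\varepsilon}(\hat Z))\big).$$

For $q\le d$, this rank is found by linear algebra on the $(d+1)$-skeleta, which have at most $(CN)^{d+2}$ simplices. ∎

### 5.2 Lower bound

**Theorem 12.** Let $N\ge N_0(d)$, $D\ge17\log N$, and $N^{-1}\le\sigma/\tau\le N^{1/(4d+8)}$. Then

$$c\Big(\log(DN)+\frac{\sigma^2\log^2N}{\tau^2}\Big)\le\log n^*\le C\Big(\log(DN)+\frac{\sigma^2\log^2N}{\tau^2}\Big).$$

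The main step hides a light sphere among long heavy components that reproduce its moments. The use of Chebyshev polynomials and moment matching for lower bounds follows [20, 21].

*Proof.* The upper bound is Theorem 11. For the lower bound, take $\tau=1$. Let $\mathbb S$ be the unit sphere of $\mathbb R^{d+1}\subset\mathbb R^D$, let $\upsilon$ be its uniform probability measure, and put $\lambda=\mathrm{vol}(\mathbb S)/N$.

Suppose two admissible models have different Betti numbers. A successful estimator forces the total variation distance between their $n$-sample laws to be at least $4/5$. If the laws of one observation are at distance at most $t$, it follows that

$$n^*\ge4/(5t).\tag{14}$$

**Step 1: the term $\log N$.** Compare $\upsilon$ with the measure that moves a fraction $\lambda$ of its mass to a distant copy of $\mathbb S$. By (14), $n^*\ge cN\ge\sqrt N$.

**Step 2: the term $\log D$.** Let $D'=D-d-1$. Let $v$ be uniform on $\{\pm D'^{-1/2}\}^{D'}$, placed in the coordinates orthogonal to $\mathbb S$. Compare $\upsilon$ with the uniform measure on $(\mathbb S+v)\cup(\mathbb S-v)$, which has reach $1$.

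Average the $n$-sample law of the second model over $v$. With $v'$ an independent copy of $v$, its likelihood ratio against the first model has second moment

$$\mathbb E\cosh^n\big(\langle v,v'\rangle/\sigma^2\big)\le\mathbb E\exp\Big(\frac{n\langle v,v'\rangle^2}{2\sigma^4}\Big)\le\Big(1-\frac n{\sigma^4D'}\Big)^{-1/2}.$$

The last inequality holds for $n<\sigma^4D'$ because $\langle v,v'\rangle$ is sub-Gaussian with variance proxy $1/D'$. For $n\le\sigma^4D'/2$, the total variation distance is therefore below $4/5$. Hence $n^*\ge D/(4N^4)$. With Step 1, this gives $\log D\le C\log n^*$.

**Step 3: the term $\sigma^2\log^2N$.** There is a constant $b_0$ with the following property. Every segment lies on a smooth closed connected $d$-manifold that has reach at least $1$, stays within distance $b_0$ of the segment, and has volume at most $C(1+\text{length})$. To construct it, take a round cylinder in a $(d+1)$-plane with the segment as a generator. Close its ends with fixed smooth convex caps, choosing the radius and the caps so that all principal curvatures are at most $1$. Blaschke's rolling theorem gives the bound on the reach. We call this manifold a *capsule*.

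Put

$$a_0=2b_0+4,\qquad R_0=\frac{\sigma^2\log N}{96a_0},\qquad k=\Big\lceil\frac{4eR_0^2}{\sigma^2}\Big\rceil.$$

If $R_0<2a_0$, then $\sigma^2\log^2N\le C\log N$, and Step 1 suffices. So assume $R_0\ge2a_0$. For large $N$ we then have $R_0^2/\sigma^2\ge1$, and hence $k\le12R_0^2/\sigma^2$.

*Replacing a point by two segments.* Let $E=\{t\in\mathbb R:a_0\le|t|\le R_0\}$, and let $h$ be a polynomial of degree at most $2k$. Its even part is a polynomial of degree at most $k$ in $t^2$. Chebyshev's extremal inequality on $[a_0^2,R_0^2]$ gives

$$|h(0)|\le\Big(\frac{R_0+a_0}{R_0-a_0}\Big)^k\max_E|h|\le e^{4ka_0/R_0}\max_E|h|\le\sqrt N\max_E|h|.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\omega_1$ on $E$, of total variation norm at most $\sqrt N$, with the same moments as $\delta_0$ up to degree $2k$.

*Replacing the sphere by segments.* By Carathéodory's theorem, $\upsilon$ has the same moments up to degree $2k$ as a probability measure $\sum_{i\le K_0}\pi_i\delta_{x_i}$ on $\mathbb S$, with $K_0\le(2k+1)^{d+1}$. The upper bound on $\sigma$ gives

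$$K_0R_0\le C(\sigma^2\log^2N)^{d+2}\le C\sqrt N\log^{2d+4}N.\tag{15}$$

In particular $K_0\le N$. Choose unit vectors $v_1,\dots,v_{K_0}\in\mathbb R^D$ with $|\langle v_i,v_j\rangle|\le1/2$ for $i\ne j$. Normalized random sign vectors have this property with probability at least $1-K_0^2e^{-D/8}>0$.

Transport $\omega_1$ to the line $t\mapsto x_i+tv_i$, multiply by $\pi_i$, and sum over $i$. The resulting signed measure $\omega$ has norm at most $\sqrt N$. It has the same moments as $\upsilon$ up to degree $2k$ in $\mathbb R^D$. It is supported on $2K_0$ segments, which are at distance at least $a_0-2$ from each other and from $\mathbb S$.

*The two models.* Let $M_0$ be the union of the capsules of these segments, and let $M_1=M_0\cup\mathbb S$. Distinct components are at least $2$ apart, so both manifolds have reach at least $1$. Both lie in $B(0,2R_0)$, and $\beta_0(M_1)=\beta_0(M_0)+1$. By (15), $\mathrm{vol}(M_0)\le N/2$.

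Let $\upsilon_0$ be the uniform probability measure on $M_0$. Write $\omega=\omega^+-\omega^-$ and $\kappa=1-\lambda\,\omega^+(M_0)$, so that $\kappa\ge1/2$ for large $N$. Define

$$\mu_0=\kappa\upsilon_0+\lambda\omega^+,\qquad\mu_1=\kappa\upsilon_0+\lambda\omega^-+\lambda\upsilon.$$

These are probability measures, because $\omega$ has total mass $1$. Each $\mu_i$ dominates $1/N$ times the volume measure of $M_i$. Their moments agree up to degree $2k$. By Lemma A.3, the laws of one observation are at total variation distance at most $2^{-k}$.

To obtain densities, spread $\omega^\pm$ over arbitrarily small balls in $M_0$. This changes the laws of the observations arbitrarily little. By (14), $n^*\ge\frac45\,2^k$. Hence $\log n^*\ge c\sigma^2\log^2N$, and the three steps together prove the theorem. ∎

The construction above uses very uneven densities. The location of the threshold does not depend on this, as the next result shows. It is an analogue for homology of the mixture lower bound in [10].

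**Proposition 13 (Uniform sampling).** Let $N\ge N_0(d)$, $D\ge17\log N$, and $s=\sigma^2\log N/\tau^2\ge C$. Even if $\mu$ is known to be uniform on $M$, at least $N^{c\log s}$ observations are needed.

*Proof.* Take $\tau=1$ and $m=\lfloor\log_2N\rfloor$. Choose uniformly at random nested linear codes $\mathcal C_0\subset\mathcal C_1\subset\mathbb F_2^m$ of dimensions $\lfloor m/2\rfloor$ and $\lfloor m/2\rfloor+1$. There are at most $2^{0.3m}$ words of weight at most $m/20$. Each nonzero word lies in $\mathcal C_1\cup\mathcal C_0^\perp$ with probability at most $2^{2-m/2}$. We may therefore fix the codes so that $\mathcal C_1$ and $\mathcal C_0^\perp$ have minimum distance greater than $m/20$.

Identify words with points of $\{\pm h\}^m$, where $h^2=20/m$ and the bit $0$ corresponds to $+h$. Codewords are then at least $2$ apart. The manifolds $\mathcal C_i\times\mathbb S$ have reach at least $1$, volume at most $N$, and different values of $\beta_0$.

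Under uniform sampling, only the first $m$ coordinates distinguish them. Let $P_i$ be the noisy law of these coordinates, and let $P$ be the corresponding law for the full cube. Then

$$\frac{dP_i}{dP}(y)=\sum_{v\in\mathcal C_i^\perp}\ \prod_{j:v_j=1}\tanh(hy_j/\sigma^2).$$

Under $P$ the factors are independent and centred, with variance at most $h^2(\sigma^2+h^2)/\sigma^4\le40/s$. Since $\mathcal C_1^\perp\subset\mathcal C_0^\perp$, both likelihood ratios have variance at most $2^m(40/s)^{m/20}\le s^{-m/40}$. The total variation distance between $P_0$ and $P_1$ is thus at most $s^{-m/80}$. Apply (14). ∎

### 5.3 Remarks

**Remark 1 (The threshold).** Since noise can be added to the data, $n^*$ is nondecreasing in $\sigma$. For $17\log N\le D\le N^{O(1)}$, our results therefore show that three statements are equivalent: $N^{O(1)}$ observations suffice; $N^{O(1)}$ time suffices; and $\sigma=O(\tau/\sqrt{\log N})$. By Proposition 13, the same holds under uniform sampling.

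**Remark 2 (Confidence).** A majority vote over $O(\log(1/\delta))$ independent runs reduces the error probability in Theorem 11 to $\delta$.

**Remark 3 (Limitations).** Theorem 12 determines $\log n^*$ up to factors depending on $d$. The exponents in the algorithm are large, and we make no claim of practicality. The noise must be isotropic with known variance. For uniform sampling we locate the threshold, but above it a gap remains between $N^{c\log s}$ and $(DN)^CN^{Cs}$.

## 6 Conclusion

In the range of Theorem 12, the sample complexity of homology inference under Gaussian noise satisfies

$$\log n^*\asymp\log(DN)+\frac{\sigma^2\log^2N}{\tau^2},$$

and local spectral embeddings recover the homology in time polynomial in $n^*$. The noise level that can be tolerated at polynomial cost is of order $\tau/\sqrt{\log N}$, and it does not decrease with the ambient dimension.

## References

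[1] P. Niyogi, S. Smale, S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.* 39, 2008.

[2] P. Niyogi, S. Smale, S. Weinberger. A topological view of unsupervised learning from noisy data. *SIAM J. Comput.* 40, 2011.

[3] S. Balakrishnan, A. Rinaldo, D. Sheehy, A. Singh, L. Wasserman. Minimax rates for homology inference. *AISTATS*, 2012.

[4] C. Fefferman, S. Ivanov, M. Lassas, H. Narayanan. Fitting a manifold of large reach to noisy data. arXiv:1910.05084.

[5] C. Fefferman, S. Ivanov, M. Lassas, H. Narayanan. Fitting a manifold to data in the presence of large noise. arXiv:2312.10598.

[6] S. Damrich, P. Berens, D. Kobak. Persistent homology for high-dimensional data based on spectral methods. *NeurIPS*, 2024.

[7] Y. Hiraoka, Y. Imoto, S. Kanazawa, E. Liu. Curse of dimensionality on persistence diagrams. arXiv preprint, 2024.

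[8] N. El Karoui, H.-T. Wu. Graph connection Laplacian methods can be made robust to noise. *Ann. Statist.* 44, 2016.

[9] H. Sansford, N. Whiteley, P. Rubin-Delanchy. How high is 'high'? Rethinking the roles of dimensionality in topological data analysis and manifold learning. arXiv preprint, 2025.

[10] O. Regev, A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. *FOCS*, 2017.

[11] A. Liu, J. Li. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.

[12] I. Diakonikolas, D. M. Kane. Implicit high-order moment tensor estimation and learning latent variable models. *FOCS*, 2025.

[13] M. Qiao, G. Guruganesh, A. S. Rawat, A. Dubey, M. Zaheer. A Fourier approach to mixture learning. *NeurIPS*, 2022.

[14] B. Barak, J. Kelner, D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. *STOC*, 2015.

[15] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

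[16] E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM J. Comput.* 22, 1993.

[17] J. W. Portegies. Embeddings of Riemannian manifolds with heat kernels and eigenfunctions. *Comm. Pure Appl. Math.* 69, 2016.

[18] W. Bo, M. Meilă. How well behaved is finite dimensional Diffusion Maps embedding? arXiv:2412.03992.

[19] F. Chazal, S. Oudot. Towards persistence-based reconstruction in Euclidean spaces. *SoCG*, 2008.

[20] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47, 2019.

[21] Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 2020.

[22] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93, 1959.

[23] U. Bauer, M. Kerber, F. Roll, A. Rolle. A unified view on the functorial nerve theorem and its variations. *Expo. Math.* 41, 2023.

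## A Appendix

The following three lemmas are standard. We prove them with the constants used above.

### A.1 Approximating the reciprocal

**Lemma A.1.** Let $R\ge8$ and $b=\lceil7R\rceil$. There is a polynomial $p$ of degree less than $b$, whose coefficients have absolute sum at most $9^b$, such that $|u\,p(u)-1|\le10^{-5}$ on $[R^{-2},1]$.

*Proof.* Let $T_b$ be the Chebyshev polynomial of degree $b$, and put

$$y(u)=\frac{1+R^{-2}-2u}{1-R^{-2}},\qquad p(u)=\frac1u\Big(1-\frac{T_b(y(u))}{T_b(y(0))}\Big).$$

On $[R^{-2},1]$ we have $|y|\le1$, so $|T_b(y)|\le1$. On the other hand,

$$T_b(y(0))\ge\frac12\Big(\frac{R+1}{R-1}\Big)^b\ge\frac12e^{14}>10^5.$$

The coefficients of $y$ have absolute sum at most $4$. The recursion $T_{j+1}=2yT_j-T_{j-1}$ bounds the corresponding sum for $T_j(y(u))$ by $9^j$. This gives the bound for $p$. ∎

### A.2 Homology from a Hausdorff approximation

**Lemma A.2** (cf. [19]). Let $M$ be a compact submanifold of reach at least $\tau$, and let $Z$ be a finite set with $d_H(Z,M)\le\varepsilon<\tau/9$. Then the map $H_q(\mathrm{Rips}_{2\varepsilon}(Z))\to H_q(\mathrm{Rips}_{8\varepsilon}(Z))$ has rank $\beta_q(M)$.

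*Proof.* Write $A^t$ for the closed $t$-neighbourhood of a set $A$. For $t<\tau$, the nearest-point map gives a deformation retraction of $M^t$ onto $M$ [22].

The inclusions $M\subset Z^\varepsilon\subset Z^{8\varepsilon}\subset M^{9\varepsilon}$ show that $H_q(Z^\varepsilon)\to H_q(Z^{8\varepsilon})$ has rank at least $\beta_q(M)$. The inclusions $Z^{2\varepsilon}\subset M^{3\varepsilon}\subset Z^{4\varepsilon}$ show that $H_q(Z^{2\varepsilon})\to H_q(Z^{4\varepsilon})$ has rank at most $\beta_q(M)$.

Let $\check C_t$ be the nerve of the balls of radius $t$ centred on $Z$. By the nerve theorem [23], $H_q(\check C_t)\cong H_q(Z^t)$, compatibly with inclusions. The claim now follows from

$$\check C_\varepsilon\subset\mathrm{Rips}_{2\varepsilon}\subset\check C_{2\varepsilon}\subset\check C_{4\varepsilon}\subset\mathrm{Rips}_{8\varepsilon}\subset\check C_{8\varepsilon}.\qquad∎$$

### A.3 Moment matching

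**Lemma A.3** (cf. [21]). Let $\mu_0,\mu_1$ be probability measures on $B(0,t)\subset\mathbb R^D$ with the same moments up to degree $2k$, where $k\ge et^2/\sigma^2$. Their convolutions with $\mathcal N(0,\sigma^2I)$ are at total variation distance at most $2^{-k}$.

*Proof.* Let $\vartheta=\mu_0-\mu_1$. Let $h$ be the density of $\vartheta*\mathcal N(0,\sigma^2I)$ with respect to $\mathcal N(0,\sigma^2I)$. In the $L^2$ norm of this Gaussian measure,

$$\|h\|^2=\iint e^{\langle x,x'\rangle/\sigma^2}\,d\vartheta(x)\,d\vartheta(x')\le4\sum_{j>2k}\frac{(t/\sigma)^{2j}}{j!}\le4\sum_{j>2k}2^{-j}=4^{1-k}.$$

The total variation distance is at most $\|h\|/2$. ∎
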